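# Nonnegative Coefficients Rule Out a Dimension Bound for the Termination of Spectral and Hybrid Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many spectral and hybrid conjugate gradient methods keep their coefficient nonnegative and try to gain speed by adjusting its size. We study the limits of this approach under exact line search. For every dimension n ≥ 14 and every N, we construct a smooth strongly convex function, with condition number arbitrarily close to one, and an open set of initial points from which no sequence of nonnegative coefficients reaches the minimizer in N steps. This holds even if the coefficients are chosen with complete knowledge of the function. For condition numbers close enough to one, and at a suitable tolerance, the best nonnegative coefficients have exactly the worst-case iteration count N of steepest descent. The cause is the sign restriction: with real coefficients, some sequence always terminates within n steps.**

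***Index Terms*—Hybrid conjugate gradient method, spectral conjugate gradient method, nonnegative coefficient, exact line search, finite termination, lower bound.**

## I. Introduction

CONSIDER the unconstrained problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x),\tag{1}$$

where $f$ is smooth with gradient $\mathbf g$. A conjugate gradient method in spectral form generates

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\qquad 
\mathbf d_k=\begin{cases}-\mathbf g_k,&k=0,\\-\theta_k\mathbf g_k+\beta_k\mathbf d_{k-1},&k\ge1,\end{cases}\tag{2}$$

where $\mathbf g_k=\mathbf g(\mathbf x_k)$, $\theta_k>0$ is the spectral parameter, and $\beta_k$ is the coefficient. Throughout, the step length comes from the exact line search

$$f(\mathbf x_k+\alpha_k\mathbf d_k)=\min_{\alpha\ge0}f(\mathbf x_k+\alpha\mathbf d_k).\tag{3}$$

The Fletcher–Reeves (FR) [1] and Polak–Ribière–Polyak (PRP) [2] methods take $\theta_k=1$ and

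$$\beta_k^{FR}=\frac{\|\mathbf g_k\|^2}{\|\mathbf g_{k-1}\|^2},\qquad 
\beta_k^{PRP}=\frac{\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf g_{k-1}\|^2}.$$

On a strictly convex quadratic both reduce to the method of Hestenes and Stiefel [3], which has positive coefficients and terminates within $n$ steps. Modified methods terminate on some larger classes, such as conic functions [4].

Powell showed that the PRP method can cycle on a nonconvex function [5], and he suggested keeping its coefficient nonnegative [6]. Gilbert and Nocedal [7] proved global convergence of the truncated method. Truncation is now standard in hybrid methods, for example in the formula $\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\}$ of Hu and Storey [8].

Malik, Mamat, Abas, Sulaiman and Sukono [9] proposed a spectral method, SpMMSIS, based on a nonnegative coefficient $\beta_k^{MMSIS}$. They also proposed the hybrid coefficient

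$$\beta_k^{HMMSIS}=\max\{0,\mu\min\{\beta_k^{PRP},\beta_k^{MMSIS}\}\},\qquad \mu=6,\tag{4}$$

and reported good performance on 98 test problems. Formula (4) treats the size of the coefficient as adjustable and its sign as fixed. This raises the question of how much can be achieved through size alone. Suppose that the size could be chosen perfectly, for each problem and at each iteration. Would a number of steps depending only on $n$ then suffice for every smooth strongly convex function?

We prove that the answer is no for every $n\ge14$, even when the Hessian is uniformly close to the identity. With coefficients of either sign the answer is yes.

The closest negative results that we know concern prescribed rules. Crowder and Wolfe [10] and Powell [11] showed that a wrong initial direction can destroy termination of the classical method. Das Gupta, Freund, Sun and Taylor [12] gave smooth strongly convex examples on which FR and PRP do no better than steepest descent. Kuruzov, Dorofeev and Gasnikov [13] showed that the plane-search form of conjugate gradients is not uniformly accelerated.

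Oracle lower bounds [14] cover rules that learn about $f$ through queries. Their versions for methods confined to the span of the gradients need no restriction on information, but they need a dimension that grows with the number of steps. In our result the dimension is fixed, the number of steps is arbitrary, and one function defeats all nonnegative sequences at once. We borrow from those bounds the idea of introducing coordinates one after another. The main difficulty is to discard old coordinates as new ones appear.

Section II states the main theorem. Section III constructs a chain of direction sets, and Section IV turns it into a convex function. Section V compares nonnegative coefficients with real coefficients and with steepest descent. Section VI concludes.

## II. Nonnegative Coefficients and Main Result

We analyze the following scheme.

**Algorithm 1.** *(Arbitrary nonnegative coefficients)*

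Step 1. Given $\mathbf x_0\in\mathbb R^n$, set $k=0$.

Step 2. If $\mathbf g_k=\mathbf 0$, stop.

Step 3. If $k\ge1$, choose any $\theta_k>0$ and any $\beta_k\ge0$.

Step 4. Compute $\mathbf d_k$, $\alpha_k$ and $\mathbf x_{k+1}$ from (2) and (3).

Step 5. Set $k:=k+1$ and go to Step 2.

Step 3 may use any information about $f$. Under exact line search, the scheme includes FR, truncated PRP, Hu–Storey, SpMMSIS, and (4) with arbitrary multipliers $\mu_k$. It also allows restarts at arbitrary times.

**Theorem 1.** *Let $n\ge14$ and $N\ge1$. There are constants $c,\varepsilon_0\in(0,1)$ and a nonempty open set $\mathcal X\subset\mathbb R^n\setminus\{\mathbf 0\}$, depending on $n$ and $N$, with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ there is $f\in C^\infty(\mathbb R^n)$, with minimizer $\mathbf 0$ and*

$$(1-\varepsilon)I\preceq\nabla^2f(\mathbf x)\preceq(1+\varepsilon)I\quad\text{for all }\mathbf x,\tag{5}$$

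*such that every run of Algorithm 1 from any $\mathbf x_0\in\mathcal X$ satisfies*

$$\|\mathbf x_{k+1}\|\ge c\,\varepsilon\,\|\mathbf x_k\|,\qquad k=0,\dots,N-1.\tag{6}$$

*In particular, no such run terminates within $N$ steps. The function equals $\frac12\|\mathbf x\|^2$ outside a compact subset of $\mathbb R^n\setminus\{\mathbf 0\}$.*

The proof follows the oriented plane that contains the current search line and the origin. For a small perturbation of $\frac12\|\mathbf x\|^2$, a nonnegative coefficient can turn this plane only toward a direction determined by the perturbation. Termination requires the perturbation to have zero tangential gradient or to call for an exact reversal. We construct increasing families of planes, and perturbations for which neither event occurs. We then use these perturbations at successively smaller radii.

We use the following conventions.

- A *positive combination* has nonnegative weights, not all zero.
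- A vector *points into* a set if it is nonzero and its normalization lies in that set.
- $\nabla_S$ is the tangential gradient on a unit sphere. Interiors of subsets of a sphere are relative to the sphere.
- $\chi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

We often apply the identity

$$\nabla[(1-\psi)F+\psi G]=(1-\psi)\nabla F+\psi\nabla G+(G-F)\nabla\psi.\tag{7}$$

We also use a standard gluing fact. Functions defined near finitely many compact subsets of a sphere, and agreeing near all pairwise intersections, define one function near the union. A cutoff extends that function to the sphere.

## III. Analysis of a Chain of Direction Sets

Put $m=n-2\ge12$. The aim of this section is the following statement.

**Theorem 2.** *For every $K\ge0$ there are nonempty compact sets $\Lambda_0\subset\dots\subset\Lambda_{K+1}\subset\mathbb S^{m-1}$, none containing a pair of antipodal points, such that for $0\le i\le K$:*

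1) *There is $v\in C^1(\mathbb S^{m-1})$ such that, for $\xi\in\Lambda_i$, every positive combination of $\xi$ and $\nabla_Sv(\xi)$ points into $\operatorname{int}\Lambda_{i+1}$.*

2) *There is $V\in C^1(\mathbb R^m)$, with $V(\xi)=\|\xi\|$ for $\|\xi\|\ge1$, such that $\nabla V(\xi)$ points into $\operatorname{int}\Lambda_{i+1}$ for all $\xi\in[0,\infty)\Lambda_i$.*

We begin with a long sequence of local coordinate systems.

**Lemma 1.** *There are vectors $\mathbf b_j\in\mathbb R^m$, $j\ge-3$, such that any eight consecutive ones are orthonormal and the spaces $F_j=\operatorname{span}(\mathbf b_{j-3},\dots,\mathbf b_j)$ satisfy $F_i\cap F_j=\{\mathbf 0\}$ for $|i-j|\ge4$.*

*Proof:* Start with eight orthonormal vectors. To choose $\mathbf b_j$, let $Z$ be the orthogonal complement of the previous seven vectors, and let $E=\operatorname{span}(\mathbf b_{j-3},\mathbf b_{j-2},\mathbf b_{j-1})$. We have $\dim(Z+E)\ge8$ and $\dim(F_i+E)\le7$, so no space $F_i+E$ contains $Z$. Choose a unit vector $\mathbf b_j\in Z$ outside all these spaces with $i\le j-4$. For such $i$ we have $F_i\cap E=\{\mathbf 0\}$, by induction if $i<j-4$ and by orthogonality if $i=j-4$. Hence $F_i\cap F_j=\{\mathbf 0\}$. ■

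For any vector $\xi\in\mathbb R^m$, write $\xi_i=\mathbf b_i^T\xi$ and

$$r_j(\xi)=\xi-\sum_{i=j-4}^{j}\xi_i\mathbf b_i,\qquad 
q_j(\xi)=\max\left\{|\xi_{j-2}|,\frac{|\xi_{j-3}|}{\gamma},\frac{|\xi_{j-4}|}{\gamma^2}\right\},$$

where $\gamma>0$ is a small parameter. For $C\ge1$ and $j\ge1$, put $h=\gamma/C$ and define the following sets of unit vectors:

$$\begin{aligned}
H_j(C)&=\{\xi_j\ge h,\ \ \|r_j(\xi)\|\le C\gamma^2,\ \ q_j(\xi)\le C(\xi_j+|\xi_{j-1}|/\gamma)\},\\
G_j^+(C)&=\{\xi_j\ge h,\ \ \|r_{j+1}(\xi)\|\le C\gamma^2,\ \ \xi_{j+1}\ge-C\gamma^2,\\
&\hspace{2.2em}|\xi_{j-2}|\le C\xi_j,\ \ |\xi_{j-3}|\le C\gamma\xi_j\},\\
G_j(C)&=G_j^+(C)\cap\{\xi_{j+1}\le h\}.
\end{aligned}$$

The set $H_j$ narrows where $\xi_{j-1}$ is close to zero. At this narrow part, the set $G_j$ will introduce the next coordinate while an old one becomes negligible. Put

$$Q_j=H_j(C)\cup G_j(C),\qquad \Lambda(C,J)=Q_1\cup\dots\cup Q_J.$$

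These sets are compact, and $\mathbf b_j\in G_j(C)$. On $G_j^+(C)$ we have $|\xi_{j-1}|\le1\le C\xi_j/\gamma$, and hence $q_{j+1}(\xi)\le C\xi_j/\gamma$. Therefore

$$G_j^+(C)\subset G_j(C)\cup H_{j+1}(C).\tag{8}$$

In Lemmas 2–5, $C$ and $J$ are fixed and $\gamma$ is sufficiently small. In particular, $C\gamma^2<h/4$ and $h\le1/6$. The notation $X\lesssim Y$ means that $X$ is at most $Y$ times a constant depending only on $C$.

**Lemma 2.** *The set $\Lambda(C,J)$ contains no antipodal pair. For indices in $\{1,\dots,J\}$, the sets $Q_i$ and $Q_j$ are disjoint if $|i-j|\ge2$. On $Q_{j-1}\cap Q_j$,*

$$\xi_j=h,\qquad \xi_{j-1}\ge h,\qquad |\xi_{j+1}|\le C\gamma^2.\tag{9}$$

*Proof:* Each point of $Q_j$ is at distance $\lesssim\gamma$ from $F_j$. By Lemma 1, $Q_i\cap\pm Q_j=\emptyset$ when $|i-j|\ge4$. Since eight consecutive vectors are orthonormal, points of $Q_i$ satisfy

$$\xi_i\ge h,\qquad -C\gamma^2\le\xi_{i+1}\le h,\qquad |\xi_{i+2}|,|\xi_{i+3}|\le C\gamma^2.$$

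Comparing these bounds with $\xi_j\ge h$ on $Q_j$, for $0\le j-i\le3$, proves the remaining assertions. ■

For $\xi$ with $\xi_j>0$, define

$$\nu=\xi_{j-1}\mathbf b_{j-1}+\sum_{l=0}^{2}\operatorname{sign}(\xi_{j-2-l})\big(|\xi_{j-2-l}|-4C^2\gamma^l\xi_j\big)_+\mathbf b_{j-2-l},$$

$$\Phi=\frac{\|\nu\|^2}{\xi_j^2},\qquad T=-\nu+\frac{\nu^T\xi}{\xi_j}\mathbf b_j.$$

The function $\Phi$ is $C^1$ and homogeneous of degree zero. Its derivative in $\xi_i$ is $2\nu_i/\xi_j^2$ for $j-4\le i\le j-1$. Euler's identity then gives $-\nabla\Phi=2T/\xi_j^2$.

We also have $T\perp\xi$, $\|\nu\|\le\|T\|$ and $\nu^T\xi\ge\|\nu\|^2$. If $\Phi\ge\gamma^2$, the component $T_j=\mathbf b_j^TT$ is at least $\gamma\|\nu\|$, so

$$T_j\ge\tfrac{\gamma}{2}\|T\|>0.\tag{10}$$

Let $\xi\in Q_j$. We call a vector *admissible at $(\xi,j)$* if it is a positive combination

$$\eta=s_0\xi+s_1(\mathbf b_j-t\xi)+s_2(\mathbf b_{j+1}-t'\xi)+s_3T,\qquad |t|,|t'|\le3h,\tag{11}$$

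subject to two restrictions:

- $s_2=0$ unless $\xi\in G_j(C)$ or $\Phi\le4\gamma^2$;
- $s_3=0$ unless $\Phi\ge\gamma^2$.

Positive combinations of vectors admissible at $(\xi,j)$ are again admissible. The next lemma is the central estimate.

**Lemma 3.** *There is $C'>C$, depending only on $C$, such that every vector admissible at some $(\xi,j)$ with $j\le J$ points into $\operatorname{int}\Lambda(C',J+1)$.*

*Proof:* We show that $\eta$ points into $H_j(D)\cup G_j^+(D)\cup H_{j+1}(D)$ for some $D=D(C)\ge C$. All the defining inequalities become strict when $D$ is increased. By (8), $C'=D+1$ then suffices.

Put

$$S=s_0+s_1+s_2+s_3\|T\|,\quad A=s_0\xi_j+s_1+s_3T_j,\quad s=s_0-s_1t-s_2t'.$$

The vectors $\xi,\mathbf b_j,\mathbf b_{j+1},T$ have nonnegative pairwise inner products, except possibly for $\xi_{j+1}\ge-C\gamma^2$. The terms of (11) containing $t,t'$ have total norm at most $3hS$. Hence

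$$S/4\le\|\eta\|\le2S,\qquad |s|\le S.\tag{12}$$

From $\eta_j=A-(s_1t+s_2t')\xi_j$, $\xi_j\ge h$ and (10), we obtain

$$\eta_j\ge\frac A2-3hs_2,\qquad |s|\xi_j\le A+3hs_2,\qquad S\le\frac{2A}{h}+s_2.\tag{13}$$

**Case 1.** Suppose that $\xi\in H_j(C)$ and $s_2=0$. Then $\eta_j\ge A/2\ge hS/4$ and $\|r_j(\eta)\|=|s|\|r_j(\xi)\|\le C\gamma^2S$. The definitions of $\nu$ and $H_j(C)$ give

$$q_j(\xi-\nu)\le4C^2\xi_j,\qquad q_j(\nu)\le C|\xi_{j-1}|/\gamma.$$

Up to a multiple of $\mathbf b_j$, the vector $\eta$ equals $s(\xi-\nu)+(s-s_3)\nu$. In particular, $\eta_{j-1}=(s-s_3)\xi_{j-1}$. It follows that

$$q_j(\eta)\le4C^2|s|\xi_j+\frac{C|\eta_{j-1}|}{\gamma}\le8C^2\eta_j+\frac{C|\eta_{j-1}|}{\gamma}.$$

By (12), $\eta$ points into $H_j(D)$.

**Case 2.** Otherwise, either $\xi\in G_j(C)$, or $\xi\in H_j(C)$ and $\Phi\le4\gamma^2$. In the latter situation $|\xi_{j-1}|\le2\gamma\xi_j$, so $q_j(\xi)\le3C\xi_j$. In both situations,

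$$|\xi_{j-2}|\le3C\xi_j,\qquad |\xi_{j-3}|\le3C\gamma\xi_j,\qquad \|r_{j+1}(\xi)\|\le4C\gamma^2.\tag{14}$$

Thus $\nu_{j-2}=\nu_{j-3}=0$.

If $\nu_{j-4}\ne0$, then $\xi\in G_j(C)$ and $4C^2\gamma^2\xi_j<|\xi_{j-4}|\le C\gamma^2$. This gives $\xi_j\le1/4$ and $|\xi_{j-2}|\le1/4$. The part of $\xi$ orthogonal to $\mathbf b_{j-2},\mathbf b_{j-1},\mathbf b_j$ has norm $\lesssim\gamma$, so $\|\nu\|\ge|\xi_{j-1}|\ge1/2$. Whether or not $\nu_{j-4}$ vanishes, we therefore have $|\nu_{j-4}|\le2C\gamma^2\|T\|$.

Together with (13) and (14), this yields

$$\|r_{j+1}(\eta)\|\lesssim\gamma^2S,\qquad |\eta_{j-2}|+\frac{|\eta_{j-3}|}{\gamma}\lesssim A+hs_2.\tag{15}$$

Since $-C\gamma^2\le\xi_{j+1}\le h$, we also have

$$\eta_{j+1}=s_2+s\xi_{j+1}\ge s_2-(C+3)\gamma^2S.\tag{16}$$

There are now two possibilities.

- If $12hs_2\le A$, then (13) gives $\eta_j\ge A/4$ and $\gamma S\lesssim A$. By (12), (15) and (16), $\eta$ points into $G_j^+(D)$.
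- If $12hs_2>A$, then $S\le25s_2$, so $\eta_{j+1}\ge s_2/2$. By (12) and (15), $q_{j+1}(\eta)\lesssim s_2$. Hence $\eta$ points into $H_{j+1}(D)$. ■

The next two lemmas construct the required functions from admissible gradients.

**Lemma 4.** *Property 1) of Theorem 2 holds for the pair $\Lambda(C,J)$, $\Lambda(C',J+1)$.*

*Proof:* Work on the sphere near $Q_j$. Choose $c_j>1+\max_{Q_j}\Phi$ and set

$$\psi=\chi(\xi_j/h-1),\qquad \Psi=(1-\psi)\xi_j+\psi(c_j-\Phi).$$

By (7), $\nabla_S\Psi$ is a positive combination of $\mathbf b_j-\xi_j\xi$ and $T$. The first of these occurs only where $\xi_j\le3h$. Next set

$$\tilde\psi=1-\chi\big(\sqrt\Phi/\gamma\big)\big(1-\chi(4\xi_{j+1}/h)\big),$$

$$v_j=(1-\tilde\psi)\Psi+\tilde\psi\,(\xi_{j+1}+c_j+1).$$

The function $\tilde\psi$ is $C^1$, nonincreasing in $\Phi$ and nondecreasing in $\xi_{j+1}$. Since $\Psi\le c_j$, identity (7) shows that $\nabla_Sv_j$ is a positive combination of

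$$\mathbf b_j-\xi_j\xi,\qquad \mathbf b_{j+1}-\xi_{j+1}\xi,\qquad T.$$

The first vector still occurs only where $\xi_j\le3h$. The second is absent where $\Phi>4\gamma^2$ and $\xi_{j+1}<h/4$, and the latter inequality holds throughout $H_j(C)$. The third is absent where $\Phi<\gamma^2$. So $\nabla_Sv_j(\xi)$ is admissible at $(\xi,j)$.

Near $Q_j\cap Q_{j+1}$ we have $v_j=\xi_{j+1}+c_j+1$. On $Q_{j-1}\cap Q_j$, (9) gives $\Phi\ge1$, $\xi_j=h$ and $\xi_{j+1}<h/4$, so $v_j=\xi_j$ nearby. By Lemma 2, we can add constants to $v_2,\dots,v_J$ in turn so that all the functions glue to one function $v$. Positive combinations of $\xi$ and $\nabla_Sv(\xi)$ are admissible, and Lemma 3 applies. ■

**Lemma 5.** *Property 2) of Theorem 2 holds for the pair $\Lambda(C,J)$, $\Lambda(C',J+1)$.*

*Proof:* For $1\le i\le J$, define a smooth function $V_i$ on the sphere by

$$V_i=\begin{cases}\xi_i&\text{near }Q_j,\ j<i,\\ \xi_i+(1-\xi_i)\chi(4\xi_{i+1}/h)&\text{near }Q_i,\\ 1&\text{near }Q_j,\ i<j\le J.\end{cases}$$

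These definitions are compatible by Lemma 2. Extend $V_i$ to be positively homogeneous of degree one. Put $V_0=\|\xi\|$ and $V_{J+1}=\xi_{J+1}$.

On $Q_i$, the Euclidean gradient $\nabla V_i$ is a positive combination of $\mathbf b_i$, $\xi$ and $\mathbf b_{i+1}-\xi_{i+1}\xi$. On $H_i(C)$ it equals $\mathbf b_i$. Hence it is admissible.

For $0\le i\le J$, consider a convex combination of $\nabla V_i(\xi)$ and $\nabla V_{i+1}(\xi)$, where $\xi\in Q_j$.

- If $j>i$, both gradients are admissible at $(\xi,j)$.
- If $j=i$ and $\xi\in G_i(C)$, the same holds, because $\nabla V_{i+1}(\xi)=\mathbf b_{i+1}$.
- In the remaining cases the gradients are $\mathbf b_i$ and $\mathbf b_{i+1}$. Both are admissible at $(\mathbf b_i,i)$.

By Lemma 3, all these combinations lie in the open cone over $\operatorname{int}\Lambda(C',J+1)$. They form a compact subset of that cone.

For $\sigma\in[i,i+1]$, let $V_\sigma=V_i+\chi(\sigma-i+1)(V_{i+1}-V_i)$. With $\lambda>0$, define

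$$V(\xi)=V_{\sigma(\xi)}(\xi),\qquad \sigma(\xi)=(J+1)\chi(1-\lambda\ln\|\xi\|).$$

This function equals $\|\xi\|$ for $\|\xi\|\ge1$. Near the origin it equals $\xi_{J+1}$, so it extends smoothly there. By homogeneity, the part of $\nabla V$ that comes from differentiating $\sigma$ is uniformly $O(\lambda)$. A sufficiently small $\lambda$ proves the lemma. ■

*Proof of Theorem 2:* Put $C_0=1$ and $C_{i+1}=C'(C_i)$. These constants do not depend on $\gamma$. Choose one $\gamma$ small enough for all the pairs $(C_i,i+1)$ with $i\le K+1$, and set $\Lambda_i=\Lambda(C_i,i+1)$. Lemma 3 with $\eta=\xi$ gives the inclusions. Lemmas 2, 4 and 5 give the other assertions. ■

## IV. Analysis of the Method under Exact Line Search

Write $\mathbb R^n$ as the orthogonal sum $\mathbb R\mathbf a\oplus\mathbb R\mathbf w\oplus\mathbb R^m$, with unit vectors $\mathbf a,\mathbf w$. For the sets of Theorem 2, define

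$$\Omega_i=\{z\mathbf w+\xi:\ z\ge0,\ \xi\in[0,\infty)\Lambda_i,\ z^2+\|\xi\|^2=1\}.$$

This compact set contains no antipodal pair. If $\omega\in\Omega_i$, then $\mathbf w^T\omega\ge0$, and positive combinations of $\omega$ and $\mathbf w$ point into $\Omega_i$.

**Lemma 6.** *Let $0\le i\le K$ and $\zeta>0$. There is a $C^1$ function $y\ge0$ on the unit sphere of $\mathbf a^\perp$ such that, for $\omega\in\Omega_i$, every positive combination of $\omega$ and $\nabla_Sy(\omega)$ points into the $\zeta$-neighborhood of $\Omega_{i+1}$.*

*Proof:* Take $v,V$ from Theorem 2. Add a constant so that $v>2$, and extend $v$ homogeneously with degree zero. Put

$$W(\xi)=(1-\chi(\|\xi\|))V(\xi)+\chi(\|\xi\|)v(\xi).$$

For $\|\xi\|\le1$ we have $\nabla W=\nabla V$. For $\|\xi\|\ge1$, identity (7) shows that $\nabla W$ is a positive combination of $\xi$ and $\nabla v$. Thus $\nabla W$ points into $\Lambda_{i+1}$ throughout $[0,\infty)\Lambda_i$.

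For small $\rho>0$, set $y(z\mathbf w+\xi)=W(\xi/\rho)$, plus a constant that makes $y\ge0$. If $\|\xi\|\ge2\rho$, then $\nabla_Sy=\nabla v(\xi)$, and all the combinations point into $\Omega_{i+1}$.

If $\|\xi\|\le2\rho$, put $\mathbf z=\rho^{-1}\nabla W(\xi/\rho)$. Then

$$\omega=\mathbf w+O(\rho),\qquad \nabla_Sy=\mathbf z-(\mathbf z^T\xi)\omega=\mathbf z+O(\rho)\|\mathbf z\|.$$

The vectors $\mathbf w$ and $\mathbf z$ are orthogonal, and their positive combinations point into $\Omega_{i+1}$. The error in direction is therefore uniformly $O(\rho)$. ■

Let $\mathbf x\wedge\mathbf y=\mathbf x\mathbf y^T-\mathbf y\mathbf x^T$. Scale the Frobenius norm so that $\|\mathbf x\wedge\mathbf y\|$ is the area of the parallelogram spanned by $\mathbf x,\mathbf y$. Oriented planes through the origin form the compact manifold

$$\mathcal G=\{\mathbf x\wedge\mathbf y:\ \mathbf x,\mathbf y\text{ orthonormal}\}.$$

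We say that a function $u$ on $\mathbb S^{n-1}$ *sends* $\mathcal A\subset\mathcal G$ *into* $\mathcal B\subset\mathcal G$ if the following holds. For every $\Pi\in\mathcal A$ and every unit vector $\mathbf p$ in the plane $\Pi$, every positive combination of

$$\Pi\quad\text{and}\quad\mathbf p\wedge\nabla_Su(\mathbf p)\tag{17}$$

points into $\mathcal B$. Such a combination has the form $\mathbf p\wedge\mathbf z$. When nonzero, it therefore defines a plane containing $\mathbf p$.

Put $\mathcal P_i=\{\mathbf a\wedge\omega:\omega\in\Omega_i\}$.

**Lemma 7.** *Let $0\le i\le K$, and let $\mathcal U'\subset\mathcal G$ be an open neighborhood of $\mathcal P_{i+1}$. There are an open neighborhood $\mathcal U$ of $\mathcal P_i$ and $u\in C^\infty(\mathbb S^{n-1})$ such that $u$ sends $\overline{\mathcal U}$ into $\mathcal U'$.*

*Proof:* It suffices to find a $C^1$ function that sends $\mathcal P_i$ into $\mathcal U'$. Indeed, after normalizing the two weights to have sum one, this is an open condition on a compact set. It persists under $C^1$ approximation of $u$ and under a small enlargement of $\mathcal P_i$.

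The unit vectors in the planes of $\mathcal P_i$ are

$$\mathbf p=\cos\varphi\,\mathbf a+\sin\varphi\,\omega,\qquad \omega\in\Omega_i,\quad\varphi\in\mathbb R/2\pi\mathbb Z.$$

A small open neighborhood of $\Omega_i$ also contains no antipodal pair. With $\omega$ ranging over that neighborhood, $(\varphi,\omega)$ are smooth coordinates near these vectors, except at $\pm\mathbf a$. In these coordinates,

$$\mathbf p\wedge\nabla_S\varphi=\mathbf a\wedge\omega=:\Pi.$$

Choose $\zeta>0$ so that $\mathcal U'$ contains the $2\zeta$-neighborhood of $\mathcal P_{i+1}$ in $\mathcal G$. Take $y$ from Lemma 6, and note that $\|\nabla_Sy\|$ is bounded away from zero on $\Omega_i$. Choose $L$ large, and then $\rho$ so small that $\rho_1=2\rho e^{L\max y}$ is small. For $|\varphi|\le\pi/2$, set

$$u=(1-\psi)\,\mathbf w^T\mathbf p+\psi\,\varphi-\pi\chi\big(\varphi e^{-Ly(\omega)}/\rho\big),\qquad\psi=\chi(2|\varphi|/\rho).$$

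Near $\mathbf a$ this is the smooth function $\mathbf w^T\mathbf p$. It equals $\varphi$ near $\varphi=-\pi/2$, and $\varphi-\pi$ near $\varphi=\pi/2$. Hence $u(-\mathbf p)=u(\mathbf p)$ extends it to a $C^1$ function near all the circles. Extend it further to the sphere.

Since $\mathbf p\wedge\nabla_Su(\mathbf p)$ is even on these circles, it is enough to check $|\varphi|\le\pi/2$.

**Case 1.** Suppose that $|\varphi|\le\rho$. The last term of $u$ has zero gradient. Both $\partial\psi/\partial\varphi$ and $\varphi-\mathbf w^T\mathbf p$ have the sign of $\varphi$ or vanish. By (7), $\mathbf p\wedge\nabla_Su$ is a positive combination of $\Pi$ and

$$\mathbf p\wedge\mathbf w=\mathbf a\wedge\mathbf w+O(\rho).$$

This includes $\mathbf p=\mathbf a$, for every $\Pi\in\mathcal P_i$. Since $\mathbf w^T\omega\ge0$, positive combinations of (17) point within $O(\rho)$ of $\mathcal P_i\subset\mathcal P_{i+1}$.

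**Case 2.** Suppose that $\rho\le\varphi\le\rho_1$. Differentiation gives, for some $s\ge0$,

$$\nabla_Su=\nabla_S\varphi+s\left(\nabla_Sy(\omega)-\frac{\sin\varphi}{L\varphi}\nabla_S\varphi\right).$$

Consequently,

$$\mathbf p\wedge\nabla_Su=\Pi+s\big(\mathbf a\wedge\nabla_Sy(\omega)+O(\rho_1+L^{-1})\big).$$

The vectors $\omega$ and $\nabla_Sy(\omega)$ are orthogonal, with norms bounded away from zero. By Lemma 6, positive combinations of (17) point within $\zeta+O(\rho_1+L^{-1})$ of $\mathcal P_{i+1}$. The implied constant depends only on $y$, so our choice of $L$ and $\rho$ makes this less than $2\zeta$.

**Case 3.** For the remaining values of $\varphi$, we have $\mathbf p\wedge\nabla_Su=\Pi$. ■

We can now construct the objective function.

*Proof of Theorem 1:*

**Step 1: choice of perturbations.** Apply Theorem 2 with $K=11N+3$. Start with $\mathcal U_{K+1}=\mathcal G$ and apply Lemma 7 for $i=K,K-1,\dots,0$. This gives open sets $\mathcal U_i\supset\mathcal P_i$ and smooth functions $u_i$ that send $\overline{\mathcal U_i}$ into $\mathcal U_{i+1}$. In particular, $\overline{\mathcal U_i}\subset\mathcal U_{i+1}$.

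For $i<K$, every convex combination of $u_i$ and $u_{i+1}$ sends $\overline{\mathcal U_i}$ into $\mathcal U_{i+2}$. To see this, add the term containing $u_i$ first and the term containing $u_{i+1}$ second. The intermediate plane still contains $\mathbf p$.

Choose a smooth, compactly supported function $u(\mathbf p,\tau)$ on $\mathbb S^{n-1}\times\mathbb R$ such that $u(\cdot,\tau)$ is a convex combination of $u_i,u_{i+1}$ for $\tau\in[i,i+1]$, $0\le i<K$. By compactness, there is $c_0>0$ such that

$$\|s\Pi+t\,\mathbf p\wedge\nabla_Su(\mathbf p,\tau)\|\ge c_0(s+t)\tag{18}$$

whenever $s,t\ge0$, $\tau\in[i,i+1]$, $\Pi\in\overline{\mathcal U_i}$, and $\mathbf p$ is a unit vector in $\Pi$.

All these objects are now fixed. Constants below may depend on them, but not on the small parameter $\delta$ or on the run.

**Step 2: the function.** Define

$$f(\mathbf x)=\frac12\|\mathbf x\|^2-\delta\|\mathbf x\|^2u\left(\frac{\mathbf x}{\|\mathbf x\|},\tau(\mathbf x)\right),\qquad 
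\tau(\mathbf x)=\frac{10\ln\|\mathbf x\|}{\ln\delta}.\tag{19}$$

The perturbation has compact support away from the origin, so $f$ is smooth with $f(\mathbf 0)=0$ and $\mathbf g(\mathbf 0)=\mathbf 0$.

For $\delta\le e^{-10}$, the first and second derivatives of $\mathbf x/\|\mathbf x\|$ and $\tau$ are $O(\|\mathbf x\|^{-1})$ and $O(\|\mathbf x\|^{-2})$, respectively. Hence $\|\nabla^2f-I\|\le B\delta$ for a constant $B\ge1$. Taking $\delta=\varepsilon/B$ gives (5). With $\mathbf p=\mathbf x/\|\mathbf x\|$, we have

$$\mathbf g(\mathbf x)=\mathbf x+O(\delta)\|\mathbf x\|,\qquad 
-\mathbf x\wedge\mathbf g(\mathbf x)=\delta\|\mathbf x\|^2\,\mathbf p\wedge\nabla_Su(\mathbf p,\tau(\mathbf x)).\tag{20}$$

The second relation is exact, because all other terms of the gradient are radial.

Let $\mathcal X$ be the set of points with $1/2<\|\mathbf x\|<1$ that lie in some plane of $\mathcal U_0$. It is nonempty and open.

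**Step 3: the recurrence for the planes.** Fix a run from $\mathbf x_0\in\mathcal X$. As long as it has not stopped, write

$$\mathbf e_k=\frac{\mathbf d_k}{\|\mathbf d_k\|},\quad \mathbf p_k=\frac{\mathbf x_k}{\|\mathbf x_k\|},\quad \tau_k=\tau(\mathbf x_k),\quad i_k=\lfloor\tau_k\rfloor,$$

$$M_k=\mathbf x_k\wedge\mathbf e_k=\mathbf x_{k+1}\wedge\mathbf e_k.$$

Put $\Pi_k=M_k/\|M_k\|$ when $M_k\ne0$. Exact line search gives $\mathbf g_{k+1}^T\mathbf e_k=0$. By (20), $|\mathbf x_{k+1}^T\mathbf e_k|=O(\delta)\|\mathbf x_{k+1}\|$, so

$$\|M_k\|\le\|\mathbf x_{k+1}\|\le2\|M_k\|.\tag{21}$$

Since $f$ decreases along the run, (5) gives $\|\mathbf x_l\|\le2\|\mathbf x_k\|$ for $l\ge k$. For small $\delta$, this implies

$$\tau_l\ge\tau_k-1\qquad(l\ge k).\tag{22}$$

Because $\theta_k>0$ and $\beta_k\ge0$, there is $\phi_k\in(0,\pi/2]$ with

$$\mathbf e_k=\cos\phi_k\,\mathbf e_{k-1}-\sin\phi_k\,\mathbf g_k/\|\mathbf g_k\|.$$

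This is the only place where the sign restriction enters. By (20),

$$M_k=\cos\phi_k\,M_{k-1}+\delta\sin\phi_k\,\frac{\|\mathbf x_k\|^2}{\|\mathbf g_k\|}\,\mathbf p_k\wedge\nabla_Su(\mathbf p_k,\tau_k).\tag{23}$$

The formula also holds for $k=0$ with $\phi_0=\pi/2$ and $M_{-1}=\|\mathbf x_0\|\Pi_{-1}$, where $\Pi_{-1}\in\mathcal U_0$ is a plane containing $\mathbf x_0$.

Call step $k$ *deep* if $\|\mathbf x_{k+1}\|\le\sqrt\delta\,\|\mathbf x_k\|$. A deep step that does not terminate increases $\tau$ by at least $5$. Step $0$ is deep, by (21) and (23).

If step $k$ is not deep, then $\|M_k\|\ge\sqrt\delta\,\|\mathbf x_k\|/2$, whereas the last term of (23) is $O(\delta)\|\mathbf x_k\|$. For such a step,

$$\|\Pi_k-\Pi_{k-1}\|=O(\sqrt\delta).\tag{24}$$

**Step 4: induction.** We prove, for $0\le k<N$, that

$$0\le\tau_k<11k+1,\qquad \Pi_k\in\mathcal U_{i_k+2},\qquad \|\mathbf x_{k+1}\|\ge\frac{c_0\delta}{2}\|\mathbf x_k\|.\tag{25}$$

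Assume (25) for all smaller indices. We have $\tau_0\in(0,1)$, and $c_0\delta/2\ge\delta^{11/10}$ for small $\delta$. Hence $\tau_k<11k+1$.

We next show that $\tau_k\ge0$ and $\Pi_{k-1}\in\mathcal U_{i_k}$. This is true for $k=0$. For $k\ge1$, let $l<k$ be the last deep step. The induction hypothesis gives $\Pi_l\in\mathcal U_{i_l+2}$, and (24) gives

$$\|\Pi_{k-1}-\Pi_l\|=O(N\sqrt\delta).$$

Each of the finitely many compact sets $\overline{\mathcal U_i}$ lies in the open set $\mathcal U_{i+1}$. Thus $\Pi_{k-1}\in\mathcal U_{i_l+3}$ for sufficiently small $\delta$. On the other hand, (22) gives $\tau_k\ge\tau_{l+1}-1\ge\tau_l+4$. Therefore $\tau_k\ge0$ and $\Pi_{k-1}\in\mathcal U_{i_k}$.

The plane $\Pi_{k-1}$ contains $\mathbf p_k$. By Step 1 and (23), $M_k$ points into $\mathcal U_{i_k+2}$. Finally, (18), (21) and $\|\mathbf g_k\|\le2\|\mathbf x_k\|$ give

$$\|\mathbf x_{k+1}\|\ge\|M_k\|\ge\frac{c_0}{2}(\cos\phi_k+\delta\sin\phi_k)\|\mathbf x_k\|\ge\frac{c_0\delta}{2}\|\mathbf x_k\|.$$

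This proves (25). Inequality (6) follows with $c=\min\{1/2,c_0/(2B)\}$. ■

## V. Performance Comparison

Theorem 1 concerns all coefficient sequences, so our comparison is analytic. We first show that the two-term form of (2) is not the obstacle. The following benchmark uses a standard argument of Borsuk–Ulam type. We claim no novelty for it, and Theorem 1 does not depend on it.

**Proposition 1.** *Let $f\in C^1(\mathbb R^n)$ be strictly convex with bounded level sets. From every initial point, some choice of real coefficients $\beta_k$, with $\theta_k=1$, makes (2)–(3) terminate within $n$ steps.*

*Proof:* Suppose not. Put $\mathbf e_0=-\mathbf g_0/\|\mathbf g_0\|$. For points $(c_j,s_j)$ of the unit circle, $1\le j\le n$, let $\mathbf x_j$ minimize $f$ on $\mathbf x_{j-1}+\mathbb R\mathbf e_{j-1}$, and set

$$\mathbf e_j=c_j\mathbf e_{j-1}-s_j\mathbf g_j/\|\mathbf g_j\|.$$

If $s_j=0$, the preceding line is repeated. Otherwise the new line corresponds to a step of (2) with a real coefficient. Thus $\mathbf g_1,\dots,\mathbf g_n$ never vanish. Line minimizers are unique and stay in a compact set, so $\mathbf e_n$ is a continuous unit vector on the torus $(\mathbb S^1)^n$.

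Let $\iota_j$ change the signs of $c_j$, $s_j$ and, when $j<n$, $c_{j+1}$. It reverses $\mathbf e_j$ and leaves the other directions unchanged. These involutions generate a free action of $\mathbb Z_2^n$. Hence $\mathbf e_n$ defines a nowhere vanishing section of a rank-$n$ vector bundle over the quotient, which is a closed $n$-manifold.

The map with components $s_ic_{i+1}\cdots c_n$, $1\le i\le n$, transforms in the same way, so it is another section of this bundle. Its zeros are the $2^n$ points with all $s_i=0$. They are nondegenerate and form a single orbit. The mod 2 intersection number with the zero section is therefore both $0$ and $1$. This contradicts its homotopy invariance [15, Ch. 2]. ■

We also use the bound of de Klerk, Glineur and Taylor [16]. If $f$ is $\ell$-strongly convex with $L$-Lipschitz gradient, an exact steepest descent step multiplies $f-f^*$ by at most $((L-\ell)/(L+\ell))^2$, where $f^*=\min f$. Under (5), this factor is $\varepsilon^2$.

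**Corollary 1.** *Fix $n\ge14$ and $N\ge1$, and let $\varepsilon>0$ be sufficiently small in terms of $n$ and $N$. Count the exact line searches needed to obtain*

$$f(\mathbf x_k)-f^*\le\varepsilon^{2N}\big(f(\mathbf x_0)-f^*\big).$$

*The worst cases over all smooth $f$ satisfying (5) and all initial points are given in Table I.*

TABLE I: Worst-case number of iterations.

| Choice of coefficients | Iterations |
|---|---|
| $\beta_k=0$ (steepest descent) | exactly $N$ |
| Best nonnegative sequence for each problem | exactly $N$ |
| Best real sequence for each problem | at most $n$ |

*Proof:* The bound from [16] gives the upper bound $N$ in the first two rows. For the function of Theorem 1, every nonnegative run from $\mathcal X$ satisfies

$$\frac{f(\mathbf x_k)-f^*}{f(\mathbf x_0)-f^*}\ge\frac{1-\varepsilon}{1+\varepsilon}(c\varepsilon)^{2N-2}>\varepsilon^{2N}\qquad(k<N)$$

when $\varepsilon$ is small. The last row follows from Proposition 1. ■

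If the initial point is allowed to vary, one function serves for all $N$.

**Corollary 2.** *Let $n\ge14$ and $0<\varepsilon<1$. There is a single smooth function satisfying (5) such that, for every $N$, there is an initial point from which no run of Algorithm 1 terminates within $N$ steps.*

*Proof:* For each $N$, take a function $f_N$ and an initial point from Theorem 1, with parameter at most $\varepsilon$. Put $w_N=f_N-\frac12\|\cdot\|^2$. By (6) and monotonicity, there is a compact annulus $A_N$, not containing the origin, whose interior contains the support of $w_N$ and the iterates $\mathbf x_0,\dots,\mathbf x_N$ of every run.

Choose $R_N>0$ so that the annuli $R_NA_N$ are disjoint and tend to infinity. Then

$$f(\mathbf x)=\frac12\|\mathbf x\|^2+\sum_{N\ge1}R_N^2\,w_N(\mathbf x/R_N)$$

is smooth and satisfies (5). On $R_NA_N$ it equals $R_N^2f_N(\mathbf x/R_N)$. An exact step ends at the unique stationary point on its line. Hence the first $N$ steps from the rescaled initial point are the rescaled steps for $f_N$. ■

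## VI. Conclusion

In every dimension $n\ge14$, nonnegative coefficients with exact line search admit no termination bound in terms of the dimension and the condition number on smooth strongly convex functions that are not exactly spherical quadratics. No multiplier, spectral scaling, switching rule or restart strategy within Algorithm 1 removes this obstruction. Allowing negative coefficients does remove it, although Proposition 1 gives no practical rule for finding them.

The result is a worst-case statement for each finite horizon. The constants $c$ and $\varepsilon_0$ depend on $N$, and we do not assert that termination is impossible forever from one initial point. We also make no claim about dimensions $2\le n\le13$, about Wolfe line searches, or about typical performance on test collections.
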